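\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{The Approximation Error of RAML:\\ A Two-Step Proof with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward augmented maximum likelihood (RAML) fits a model to an average of softmax distributions, whereas the Bayes decision rule is the mode of a softmax of average rewards. The main theorem of \citet{ma2017} bounds the KL divergence between these two distributions by $2R/\tau$, for rewards in $[0,R]$ and temperature $\tau$. In this work, we prove that theorem by a single chain of two inequalities. The proof needs no additional assumption and gives the stronger bound $R/\tau$, whose constant is optimal. We further examine their second theorem, on the limit $\tau\to0$. It is false as printed, and we give a short proof of a corrected version that does without the five lemmas of the original argument. Explicit examples show that the corrections are necessary.
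\end{abstract}

\section{Introduction}

A structured predictor is usually judged by a task-specific reward, such as BLEU, but trained by likelihood. Reward augmented maximum likelihood (RAML) \citep{norouzi2016} narrows this gap by replacing each reference output with a softmax distribution that favors outputs of high reward. \citet{ma2017} connected the method to Bayesian decision theory. They identified the distribution $Q'$ that RAML estimates, and compared it with the \emph{softmax Q-distribution} $Q$, whose mode is the Bayes decision. Their Theorem~1, which we take as the main theorem because it is the general bound and the one their experiments test, states that $\mathrm{KL}(Q\|Q')\le 2R/\tau$. Their Theorem~2 concerns small $\tau$ under further assumptions.

Such pairs of distributions have been studied in other settings. They are the logarithmic and linear opinion pools of one family of distributions \citep{genest1986,heskes1997}, and \citet{baldi2014} compare them in the analysis of dropout. Relating the two pools through Jensen's inequality is classical; see \citet{razafindralambo2026} for a recent treatment. Comparing two softmax denominators term by term is familiar from the privacy proof for the exponential mechanism \citep{mcsherry2007}. Our proof combines these two devices, and we claim neither as new.

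For the RAML bounds themselves, the only proofs we know are the original ones, and they leave room for improvement (\S\ref{sec:background}). Our contributions are as follows.
(1) We prove the main theorem at full strength in two steps, halving its constant (\S\ref{sec:main}).
(2) We give a short proof of a corrected form of the low-temperature theorem (\S\ref{sec:low}).
(3) We show by examples that the new constant is optimal, and that the low-temperature theorem does not hold in its printed form (\S\ref{sec:examples}).

\section{Background}\label{sec:background}

\subsection{Notations}
Let $(X,Y)\sim P$, where $Y$ takes values in a finite set $\Y$ of size $N$. The reward for predicting $z$ when the reference is $y$ is $r(z,y)$; it need not be symmetric. The constants $R$ and $\tau$ are positive, $\I$ denotes an indicator, and logarithms are natural.

We work at a fixed input $x$ and suppress it. Thus $p(y)=P(Y=y\mid X=x)$, the symbol $\E$ denotes expectation over $Y\sim p$, and
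\[
m(z)=\E\, r(z,Y)
\]
is the conditional reward of $z$.

\subsection{RAML and the Softmax Q-Distribution}
RAML replaces a reference $y$ by the exponentiated payoff distribution $q(\cdot|y)$. This distribution, its average $Q'$, and the softmax Q-distribution $Q$ are
\begin{equation}\label{eq:defs}
q(z|y)=\frac{e^{r(z,y)/\tau}}{\sum_{w\in\Y} e^{r(w,y)/\tau}},\qquad
Q'(z)=\E\, q(z|Y),\qquad
Q(z)=\frac{e^{m(z)/\tau}}{\sum_{w\in\Y} e^{m(w)/\tau}}.
\end{equation}
Following \citet{ma2017}, we extend $Q$ and $Q'$ to joint distributions by giving both the input marginal $P(X)$. The approximation error is then
\begin{equation}\label{eq:kl}
K_\tau=\mathrm{KL}\big(Q(\cdot,\cdot)\,\|\,Q'(\cdot,\cdot)\big)=\E_{P(X)}[K_\tau(X)],
\quad\text{where}\quad
K_\tau(x)=\sum_{z\in\Y}Q(z)\log\frac{Q(z)}{Q'(z)}.
\end{equation}

\subsection{Earlier Bounds}\label{sec:earlier}
Theorem~1 of \citet{ma2017} says that $0\le r\le R$ implies $K_\tau\le 2R/\tau$. Their Theorem~2 adds two assumptions. The first is a margin: for some $\gamma\in(0,1)$,
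\begin{equation}\label{eq:margin}
r(y,y)-r(z,y)\ge\gamma R\qquad\text{whenever } z\ne y.
\end{equation}
The second is that each $x$ has a unique $y^*$ satisfying
\begin{equation}\label{eq:tail}
P\big(r(y^*,y^*)-r(Y,y^*)\ge tR \mid X=x\big)\le e^{-ct^2/(1-t)^2}\qquad\text{for all } t\in[0,1).
\end{equation}
We take $c>0$, since otherwise every output satisfies \eqref{eq:tail}. With $b=\gamma^2/(1-\gamma)^2$, the stated conclusion is that $K_\tau\le 1/(1+e^{cb})$ as $\tau\to0$.

\paragraph{Issues in the Earlier Analysis}
Three points motivate this work.
i) The proof of the main theorem bounds $q$, $Q$ and $Q'$ in turn above and below by multiples of the uniform distribution, and then takes a ratio. This is elementary, but it pays a factor $e^{R/\tau}$ twice.
ii) The proof of the second theorem ends by equating $e^{-cb}/(1-e^{-cb})$ with $1/(1+e^{cb})$. The correct value is $1/(e^{cb}-1)$.
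iii) The same proof discards a term whose vanishing requires $\alpha=\gamma-(1+\gamma)e^{-cb}$ to be positive, and this is not assumed.

\section{Bounding the Approximation Error}

We first treat arbitrary temperatures (\S\ref{sec:main}), and then use the result to shorten the analysis of low temperatures (\S\ref{sec:low}).

\subsection{Arbitrary Temperature}\label{sec:main}
The obstacle to comparing $Q'$ with $Q$ directly is the random denominator in $q(z|Y)$. That denominator is at most $e^{R/\tau}$ times the denominator of $Q$. Once it is replaced, Jensen's inequality handles the numerator at no further cost.

\begin{theorem}\label{thm:main}
Suppose that $0\le r\le R$. For every data distribution and every $\tau>0$, we have $Q'(z)\ge e^{-R/\tau}Q(z)$ at all $x$ and $z$. Consequently,
\[
\mathrm{KL}\big(Q(\cdot,\cdot)\,\|\,Q'(\cdot,\cdot)\big)\le R/\tau.
\]
\end{theorem}

Theorem~\ref{thm:main} (proof in Appendix~\ref{app:main}) contains the main theorem of \citet{ma2017}. The proof is one display. It makes no preliminary estimates of $q$, $Q$ or $Q'$, and neither the uniform distribution nor the size of $\Y$ appears in it.

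\subsection{Low Temperature}\label{sec:low}
As \citet{ma2017} observed, \eqref{eq:margin} and the case $t=\gamma$ of \eqref{eq:tail} give $P(Y\ne y^*\mid X=x)\le e^{-cb}$. We need only this consequence, so the next theorem applies in their setting with $\eps=e^{-cb}$.

\begin{theorem}\label{thm:low}
Suppose that $0\le r\le R$ and that \eqref{eq:margin} holds. Let $\eps\in(0,1)$, and suppose that each $x$ has an output $y^*$ with $p(y^*)\ge1-\eps$.
\begin{itemize}
\item[(a)] If $\eps<\gamma/(1+\gamma)$, then
$\displaystyle\limsup_{\tau\to0}K_\tau\le\log\frac1{1-\eps}\le\frac{\eps}{1-\eps}$.
\item[(b)] If $\eps<\gamma$, then
$\displaystyle\limsup_{\tau\to0}K_\tau\le\log\frac1{1-\eps/\gamma}$.
\end{itemize}
\end{theorem}

Part (a) of Theorem~\ref{thm:low} (proof in Appendix~\ref{app:low}) is the earlier statement with issues ii) and iii) repaired. For $\eps=e^{-cb}$, its condition reads $\alpha>0$ and its last bound is $1/(e^{cb}-1)$. Part (b) covers a range of parameters that the earlier argument does not reach.

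The quantity $\alpha$, the value $\log\frac1{1-\eps}$ and the estimate $Q'(y^*)\ge p(y^*)q(y^*|y^*)$ all occur in the proof of \citet{ma2017}. The saving here is that Theorem~\ref{thm:main} already controls $\log(Q/Q')$ at every output. Two one-sided estimates then replace their four lemmas of two-sided bounds.

\section{Examples}\label{sec:examples}

We now test the bounds on explicit distributions. Each example has a single input $x$.

\subsection{The Constant in Theorem~\ref{thm:main}}
Let $n\ge3$ and $\Y=\{0,1,\dots,n\}$, with $p$ uniform on $\{1,\dots,n\}$. Set $r(y,y)=R$ for all $y$, set $r(0,y)=2R/n$ for $y\ne0$, and let all other rewards be zero. Then $m(0)=2R/n$ and $m(z)=R/n$ for $z\neq0$, so $Q(0)\to1$ as $\tau\to0$. On the other hand, $q(0|y)\le e^{-(1-2/n)R/\tau}$ for $y\ne0$, and $Q'(0)$ obeys the same bound. The entropy of $Q$ is at most $\log(n+1)$, so
\[
K_\tau\ \ge\ Q(0)\log\frac1{Q'(0)}-\log(n+1)\ \ge\ Q(0)\Big(1-\frac2n\Big)\frac R\tau-\log(n+1).
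\]
Hence $\liminf_{\tau\to0}\tau K_\tau/R\ge1-2/n$. Since $n$ is arbitrary, no bound $CR/\tau$ with $C<1$ holds in general.

\subsection{The Low-Temperature Limit}

\subsubsection{Setup}
Take $R=1$, fix $\gamma\in(0,1)$ and $c>0$, and put $\eps=e^{-cb}$. In both examples below, $p$ is positive everywhere, the diagonal rewards equal $1$, the other rewards lie in $\{0,1-\gamma\}$, and
\begin{equation}\label{eq:setup}
p(0)=1-\eps,\qquad r(y,0)=1-\gamma\ \text{ and }\ r(0,y)=0\ \text{ for } y\ne0.
\end{equation}
All assumptions of \S\ref{sec:earlier} then hold. The margin \eqref{eq:margin} is immediate. For $y^*=0$, the reward gap in \eqref{eq:tail} equals $\gamma\,\I(Y\ne0)$, so the probability there is $1$ for $t=0$, is $e^{-cb}$ for $0<t\le\gamma$, and is $0$ for $t>\gamma$. Thus \eqref{eq:tail} holds. For any other $y^*$, the gap equals $1$ with probability at least $1-\eps$, so \eqref{eq:tail} fails as $t\to1$. This gives uniqueness.

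By the margin, $q(\cdot|y)$ tends to the point mass at $y$ as $\tau\to0$, and so $Q'\to p$. If $m$ has a unique maximizer $z_0$, then $Q$ tends to the point mass at $z_0$. As $p$ is positive, continuity gives
\begin{equation}\label{eq:limit}
\lim_{\tau\to0}K_\tau=\log\frac1{p(z_0)}.
\end{equation}

\subsubsection{Two Outputs}
Let $\Y=\{0,1\}$, so that the setup determines $p$ and $r$. Here $m(0)-m(1)=\gamma(1-\eps)-\eps=\alpha$. If $\alpha>0$, then \eqref{eq:limit} gives
\[
\lim_{\tau\to0}K_\tau=\log\frac1{1-\eps}>\eps>\frac{\eps}{1+\eps}=\frac1{1+e^{cb}}.
\]
So the first bound of Theorem~\ref{thm:low}(a) is attained, and Theorem~2 of \citet{ma2017} is false as printed. For instance, $\gamma=1/2$ and $c=\log4$ give the limit $\log(4/3)\approx0.288$, against a claimed bound of $1/5$.

Correcting the sign alone is not enough. With $\gamma=1/5$ and $c=16\log4$, we have $\eps=1/4$ and $\alpha=-1/10$. Now $z_0=1$ and the limit is $\log4$, which exceeds $1/(e^{cb}-1)=1/3$.

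\subsubsection{Many Outputs}
Suppose that $\eps>\gamma/(1+\gamma)$. We can then choose $\lambda$ with $\max\{0,1-\eps/\gamma\}<\lambda<\eps$, and an integer $n>\eps/\lambda$. On $\Y=\{0,1,\dots,n+1\}$, let $p(1)=\lambda$ and $p(j)=(\eps-\lambda)/n$ for $j\ge2$. In addition to \eqref{eq:setup}, set $r(1,j)=1-\gamma$ for $j\ge2$, and let the remaining off-diagonal rewards be zero. Then
\[
m(0)=1-\eps,\qquad m(1)=(1-\gamma)(1-\lambda)+\lambda,\qquad m(j)=(1-\gamma)(1-\eps)+\frac{\eps-\lambda}{n}.
\]
We have $m(1)>m(0)$ because $\gamma(1-\lambda)<\eps$, and $m(1)>m(j)$ because $\eps/n<\lambda<\eps$. By \eqref{eq:limit}, $K_\tau\to\log(1/\lambda)$.

Letting $\lambda$ decrease to its lower endpoint shows that Theorem~\ref{thm:low}(b) is best possible for $\gamma/(1+\gamma)<\eps<\gamma$. It also shows that for $\eps\ge\gamma$ there is no finite bound depending only on $c$ and $\gamma$.

\section{Conclusion}
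We have shown that the approximation bound for RAML follows from one comparison of denominators and one use of Jensen's inequality, and that this argument yields the optimal constant. The same pointwise inequality gives a short proof of a corrected low-temperature bound.

\appendix
\section*{Appendix}
\section{Proofs of the Approximation Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Use $r(w,Y)\le R\le R+m(w)$ in the denominator, and then Jensen's inequality $\E\,e^{U}\ge e^{\E U}$ in the numerator:
\[
Q'(z)=\E\,\frac{e^{r(z,Y)/\tau}}{\sum_w e^{r(w,Y)/\tau}}
\ \ge\ \frac{\E\,e^{r(z,Y)/\tau}}{e^{R/\tau}\sum_w e^{m(w)/\tau}}
\ \ge\ e^{-R/\tau}Q(z).
\]
So every logarithm in \eqref{eq:kl} is at most $R/\tau$, and so is their average $K_\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
\begin{proof}
Let $\lambda\in(0,1)$ be such that $\delta=\gamma(1-\lambda)-\eps$ is positive. We split the sum $K_\tau(x)$ according to the size of $p(z)$.

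If $p(z)\le\lambda$, then the margin and the bounds on $r$ give
\[
m(y^*)-m(z)=\E[r(Y,Y)-r(z,Y)]-\E[r(Y,Y)-r(y^*,Y)]\ \ge\ \gamma R\,(1-p(z))-R\eps\ \ge\ \delta R.
\]
Hence $Q(z)\le Q(z)/Q(y^*)\le e^{-\delta R/\tau}$. By Theorem~\ref{thm:main}, such a $z$ contributes at most $(R/\tau)e^{-\delta R/\tau}$ to $K_\tau(x)$.

If $p(z)>\lambda$, we use $Q(z)\le1$ and $Q'(z)\ge p(z)q(z|z)$. The margin gives $1/q(z|z)\le1+Ne^{-\gamma R/\tau}$, so
\[
\log\frac{Q(z)}{Q'(z)}\le\log\frac1{p(z)}+Ne^{-\gamma R/\tau}.
\]

Adding the two parts and using $\delta<\gamma$, we obtain
\begin{equation}\label{eq:finite}
K_\tau(x)\le\sum_{z:\,p(z)>\lambda}Q(z)\log\frac1{p(z)}+N\Big(1+\frac R\tau\Big)e^{-\delta R/\tau}.
\end{equation}
The last term does not depend on $x$ and tends to $0$ with $\tau$. By \eqref{eq:kl}, it remains to bound the sum in \eqref{eq:finite} uniformly in $x$ and $\tau$.

For (a), take $\lambda=\eps$, which makes $\delta>0$ by hypothesis. Only $y^*$ can have $p(z)>\eps$, so the sum is at most $\log\frac1{1-\eps}=\log\big(1+\frac{\eps}{1-\eps}\big)\le\frac{\eps}{1-\eps}$.

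For (b), every $\lambda\in(0,1-\eps/\gamma)$ makes $\delta>0$, and the sum is at most $\log(1/\lambda)$. Thus $\limsup_{\tau\to0}K_\tau\le\log(1/\lambda)$ for each such $\lambda$. Letting $\lambda$ increase to $1-\eps/\gamma$ finishes the proof.
\end{proof}

\end{document}
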